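# The Optimal Exponential Tail of the Regret with Gaussian Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in which each action yields Gaussian observations of the mean payoffs of all actions, with action-dependent variances. When every variance is finite, the regret over an infinite horizon can be kept finite, and we ask how light its tail can be. We determine the best exponential rate and show that one algorithm attains it in all environments simultaneously. The algorithm never explores: it is greedy with respect to estimates that discount old observations. Greedy with maximum-likelihood estimates attains at least a quarter of the optimal rate, and this fraction is sharp. Greedy with plain averages guarantees no positive fraction. For arbitrary variance matrices, including feedback graphs, any anytime algorithm can be modified to attain the optimal rate for deviations ranging from polylogarithmic to linear in the horizon. If its expected regret was logarithmic, the modification costs only an additive constant.

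## 1 Introduction

In stochastic online learning, what the learner observes depends on what it plays. Feedback graphs [1] describe this by listing the payoffs that each action reveals. Wu, György and Szepesvári [2] replaced the graph by a matrix of noise variances. Their model contains a case that graphs cannot express, which they call *generalized full information*: every action reveals every payoff, but the accuracy depends on the action. They point out that a greedy learner then has bounded regret, because its error probability decays exponentially. Later work on side observations has sharpened the bounds on the expected regret [3, 4, 5].

In this paper we ask about the exponent. The total regret is a finite random variable, and it exceeds $x$ with probability about $e^{-cx}$. What is the largest possible $c$? Can one learner attain it in every environment, and must that learner explore?

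The tail of the regret has mainly been studied for bandits. There, algorithms with optimal expected regret have polynomial tails [6, 7], and lighter tails must be paid for with more exploration [6, 8, 9]. The work closest to ours is that of Salomon and Audibert [10]. They show that in structured bandits, concentration of an anytime algorithm's regret hinges on whether the samples of a suboptimal arm can themselves reveal its suboptimality. Slivkins, Xu and Zuo [11] show that a condition of the same kind, self-identifiability, decides whether greedy has sublinear regret. Our exponent is positive precisely under the corresponding condition. To our knowledge, neither its value nor its simultaneous attainability was known.

Section 2 defines the model and the exponent $J(\theta)$. Section 3 shows that no anytime algorithm with sublinear regret can beat it. Section 4 gives two algorithms that attain it, one for generalized full information and one for all variance matrices, and determines how much the usual greedy rules lose. Two ideas there come from filtering theory. The least-mean-squares (LMS) filter is optimal for an exponential-quadratic criterion [12], while least squares can amplify the energy of a disturbance by a factor of four [13], the constant in Hardy's inequality. We show that these two phenomena govern the tail of the regret. Section 5 lists open problems, and the appendix contains the proofs.

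## 2 Problem Formulation

There are $K\ge2$ actions, with unknown mean payoffs $\theta\in\Theta=[0,D]^K$. The learner knows a matrix $\Sigma=(\sigma_{ik}^2)$ with entries in $(0,\infty]$. Let $p_{ik}=1/\sigma_{ik}^2$ and $S_i=\{k:p_{ik}>0\}$. In round $t$ the learner picks an action $i_t$ and observes $X_{t,k}\sim\mathcal N(\theta_k,\sigma^2_{i_tk})$ for each $k\in S_{i_t}$. Given $i_t$, these observations are independent of each other and of the past. As in [2], every payoff is observable, that is, $q_k=\max_i p_{ik}>0$ for all $k$. Three special cases are:

- **Generalized full information:** all $p_{ik}$ are positive.
- **Feedback graphs with uniform variance:** $p_{ik}\in\{0,\sigma^{-2}\}$.
- **Bandits:** $S_i=\{i\}$.

Let $d_j=\max_k\theta_k-\theta_j$, and let $N_j(T)$ be the number of plays of $j$ in the first $T\le\infty$ rounds. We study the random (pseudo-)regret
$$\hat R_T=\sum_j d_jN_j(T),$$
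whose mean is $R_T(\theta)$. An algorithm is *anytime* if it does not know $T$. We call it *sound* if $R_T(\lambda)=o(T)$ for every $\lambda\in\Theta$.

### 2.1 Notation

We write $P_\theta$ and $E_\theta$ for probability and expectation under $\theta$. We assume that some action is suboptimal, and let $d_{\min}$ be the least positive gap. The optimal action need not be unique.

Put $\|v\|_i^2=\sum_kp_{ik}v_k^2$. For one play of $i$, the KL-divergence between environments $\theta,\lambda\in\Theta$ is $\frac12\|\theta-\lambda\|_i^2$. It is at most $\bar I=\frac{D^2}{2}\max_i\sum_kp_{ik}$. With $C_j=\{\lambda\in\mathbb R^K:\lambda_j=\max_k\lambda_k\}$, define
$$I_j(\theta)=\min_{\lambda\in C_j}\tfrac12\|\theta-\lambda\|_j^2=\min_{\theta_j\le y\le\max_k\theta_k}\ \frac12\Big[p_{jj}(y-\theta_j)^2+\sum_{k\ne j}p_{jk}(\theta_k-y)_+^2\Big].\tag{1}$$
This is the rate at which playing $j$ produces evidence against $j$. To obtain the second expression, fix $\lambda_j=y$ and take $\lambda_k=\min\{\theta_k,y\}$ for $k\neq j$. In particular, for $\theta\in\Theta$ some minimizer $\lambda^{(j)}$ lies in $\Theta$. Finally, let
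$$J(\theta)=\min_{j:\,d_j>0}\frac{I_j(\theta)}{d_j},\qquad W_T=\sum_jI_j(\theta)N_j(T),$$
and let $d^\circ(\theta)$ be the largest gap of an action attaining the minimum. Optimal actions have $I_j(\theta)=0$, and
$$J(\theta)\hat R_T\le W_T.\tag{2}$$

## 3 Lower Bounds

A learner must keep playing $j$ for as long as the data suggest that $j$ is best. During that time it sees only the observations of action $j$. The probability of being misled is therefore governed by row $j$ of $\Sigma$.

### 3.1 A Finite Time Lower Bound

The following bound uses a standard change of measure, as do those in [2, 6, 10].

**Theorem 1.** *Fix $\theta\in\Theta$, an action $j$ and $\eta\in(0,1)$. Let $\lambda=(1-\eta)\lambda^{(j)}+\eta D\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th unit vector. If an algorithm satisfies $R_n(\lambda)\le\eta^2Dn/2$, then*
$$P_\theta\big(N_j(n)\ge(1-\eta)n\big)\ge\frac14\exp\Big(-nI_j(\theta)-2\eta n\bar I-\sqrt{8n\bar I}\Big).$$

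**Corollary 2.** *Let $j$ be suboptimal, and let $x_T\to\infty$ with $\limsup x_T/T<d_j$. Every sound anytime algorithm satisfies*
$$P_\theta\big(d_jN_j(T)\ge x_T\big)\ge\exp\big(-(I_j(\theta)/d_j+o(1))\,x_T\big).$$
*Hence, if $\limsup x_T/T<d^\circ(\theta)$,*
$$P_\theta(\hat R_T\ge x_T)\ge\exp\big(-(J(\theta)+o(1))\,x_T\big).\tag{3}$$
*Both bounds also hold with $T=\infty$ as the threshold tends to infinity. For finite $T$, they extend to algorithms that know $T$ and have $R_T(\lambda)=o(x_T)$ for every $\lambda\in\Theta$.*

**Remark 3.** By (1), $J(\theta)>0$ if and only if every suboptimal action observes both itself and some strictly better action. This always holds under generalized full information and never for bandits. On a graph with self-loops, it says that $\theta$ has no suboptimal local maximum.

The rows of the optimal actions do not enter $J(\theta)$. In contrast, the logarithmic lower bound of [2] on the expected regret vanishes exactly when the optimal action observes every payoff.

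### 3.2 Larger Deviations

Section 4 shows that (3) is attained for all $\theta$ at once. For thresholds above $d^\circ(\theta)T$, such simultaneous optimality can fail.

**Proposition 4.** *There is a generalized full information problem with $K=3$, and environments $\theta,\lambda$ with $d^\circ(\theta)=d^\circ(\lambda)=1/2$, for which the following hold. Algorithms may know $T$.*

*(i) Every sound algorithm that attains (3) under $\lambda$ at the threshold $0.003T$ has $P_\theta(\hat R_T\ge0.502T)\ge e^{-T/50}$ for large $T$.*

*(ii) Some sound algorithm has $P_\theta(\hat R_T\ge0.502T)\le e^{-(T-1)/32}$ for large $T$.*

## 4 Algorithms

### 4.1 A Greedy Algorithm with the Optimal Tail

Our first algorithm takes a non-increasing sequence $\varepsilon_t\in(0,1]$. With $\varepsilon_t\equiv1$, its estimates are regularized inverse-variance weighted averages. Smaller values keep the step sizes larger, so that old errors are forgotten faster. The limit $\varepsilon_t\equiv0$ is the LMS filter.

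> **Algorithm 1**
>
> 1. Set $\hat\theta_{1,k}=D/2$ and $h_{0,k}=2q_k$ for all $k$.
> 2. In round $t=1,2,\dots$, play $i_t\in\arg\max_k\hat\theta_{t,k}$. For $k\in S_{i_t}$, set
> $$h_{t,k}=h_{t-1,k}+\varepsilon_tp_{i_tk},\qquad\hat\theta_{t+1,k}=\hat\theta_{t,k}+\frac{p_{i_tk}}{h_{t,k}}\big(X_{t,k}-\hat\theta_{t,k}\big).\tag{4}$$
> Leave the other coordinates unchanged.

Greedy play means that $\hat\theta_t\in C_{i_t}$, so
$$I_{i_t}(\theta)\le\tfrac12\|\hat\theta_t-\theta\|_{i_t}^2.\tag{5}$$
It is therefore enough to control the estimation error in the seminorm of the action actually played. This is why no exploration is needed. Let
$$\Psi_T=\frac{D^2}{4}\sum_kq_k+\frac K{\varepsilon_T}\log(1+T).$$

**Theorem 5.** *For every $\Sigma$, $\theta\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^T(1-\varepsilon_t)I_{i_t}(\theta)\le\log\frac1\delta+\Psi_T\qquad\text{for all }T.$$
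*In particular, if $\varepsilon_t\equiv\varepsilon<1$ and $J(\theta)>0$, then on this event $\hat R_T\le\dfrac{\log(1/\delta)+\Psi_T}{(1-\varepsilon)J(\theta)}$ for all $T$.*

From now on, Algorithm 1 uses $\varepsilon_t=1/\log\log(t+15)$. The next theorem answers the questions of the introduction.

**Theorem 6.** *Under generalized full information, Algorithm 1 has $E_\theta\hat R_\infty<\infty$ for every $\theta\in\Theta$, and*
$$\lim_{x\to\infty}-\frac1x\log P_\theta(\hat R_\infty\ge x)=J(\theta).$$
*Moreover, $\lim_{n\to\infty}-\frac1n\log P_\theta(N_j(\infty)\ge n)=I_j(\theta)$ for each suboptimal $j$. No sound anytime algorithm improves any of these rates at any $\theta$.*

Thus the best $(1-\delta)$-quantile of the total regret is $(1+o(1))\log(1/\delta)/J(\theta)$ as $\delta\to0$.

We compare Algorithm 1 with two familiar rules, both starting with action 1. *Maximum-likelihood greedy* uses (4) with $\varepsilon_t\equiv1$ and $h_{0,k}=0$. *Plain greedy*, the rule mentioned in [2], uses unweighted sample averages.

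**Theorem 7.** *Consider generalized full information.*

*(i) For all $\Sigma$ and $\theta$, maximum-likelihood greedy has $\liminf_{x\to\infty}-\frac1x\log P_\theta(\hat R_\infty\ge x)\ge J(\theta)/4$.*

*(ii) For every $\gamma>0$ there are $K,\Sigma,\theta$ for which it has $\limsup_{x\to\infty}-\frac1x\log P_\theta(\hat R_\infty\ge x)\le(1/4+\gamma)J(\theta)$.*

*(iii) For every $\gamma>0$ there are $\Sigma,\theta$ with $K=2$ for which plain greedy has $\limsup_{x\to\infty}-\frac1x\log P_\theta(\hat R_\infty\ge x)\le\gamma J(\theta)$.*

In the example for (ii), an underestimate of the best action fades slowly. Once it is too small to favor one suboptimal action, it still favors a slightly better one, so the same noise causes regret repeatedly.

### 4.2 An Algorithm for Arbitrary Variance Matrices

If $\Sigma$ has infinite entries, greedy play need not be sound. We now start from an arbitrary anytime algorithm $\mathcal A$ and suspend it whenever it insists on an action that is refuted by that action's own observations.

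While $\mathcal A$ is suspended, a fallback $\mathcal F$ plays. The two keep separate data and count only their own rounds. In its round $s$, the fallback chooses an action it has played least often, if that count is below $\log^2s$. Otherwise it acts greedily. It initializes and updates its estimates as in Algorithm 1.

> **Algorithm 2**
>
> In round $t=1,2,\dots$:
>
> 1. Let $j$ be the action proposed by $\mathcal A$. A proposal stands until it is played.
> 2. Let $n_j$ be the number of times $\mathcal A$ has played $j$, and let $\bar X_j$ be the average of those observation vectors.
> 3. If $n_j<(1+\log t)^4$ or $2I_j(\bar X_j)\le n_j^{-1/2}$, play $j$ and pass the observation to $\mathcal A$.
> 4. Otherwise, let $\mathcal F$ play this round.

By (1), $I_j(\bar X_j)$ depends only on the observed coordinates and is a one-dimensional convex minimization. Write $R^{\mathcal A}_T(\theta)$ for the expected regret of $\mathcal A$ run alone.

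**Theorem 8.** *For every $\Sigma$, $\mathcal A$, $\theta\in\Theta$ and $\eta\in(0,1)$, Algorithm 2 satisfies:*

*(i) $\log E_\theta\exp((1-\eta)W_T)=O(\log^4T)$.*

*(ii) $R_T(\theta)\le(1+\eta)R_T^{\mathcal A}(\theta)+O(1)$.*

*(iii) If $R_T^{\mathcal A}(\theta)=O(\log T)$, then $R_T(\theta)\le R_T^{\mathcal A}(\theta)+O(1)$.*

*The implied constants may depend on everything except $T$.*

**Corollary 9.** *Let $\mathcal A$ be sound. For every $\Sigma$ and $\theta$, and every sequence with $x_T/\log^4T\to\infty$ and $\limsup x_T/T<d^\circ(\theta)$, Algorithm 2 attains the optimal rate:*
$$\lim_{T\to\infty}-\frac1{x_T}\log P_\theta(\hat R_T\ge x_T)=J(\theta).$$

For example, $\mathcal A$ may be the algorithm of [3], whose coefficient of $\log T$ is then preserved. Hence, wherever $J(\theta)>0$, the conflict between the leading term of the mean and the tail, known for bandits [6], does not arise.

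## 5 Conclusions and Open Problems

We determined the best exponential tail of the regret for every variance matrix and every environment. Under generalized full information, a greedy algorithm with suitable forgetting attains it. In general, it can be combined with any achievable logarithmic expected regret.

Several questions remain. Our additive constants depend on the gaps, and Algorithm 2 is not claimed to preserve minimax guarantees. We do not know whether $\log^4T$ can be lowered to $\log T$. Above $d^\circ(\theta)T$, Proposition 4 shows that environments can compete, and the achievable trade-offs are unknown. Finally, our supermartingale uses the Gaussian form of the noise. It would be interesting to know which other observation models admit a simultaneously optimal algorithm.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

We have $\lambda\in\Theta$, and under $\lambda$ every action other than $j$ has gap at least $\eta D$. Hence $E_\lambda[n-N_j(n)]\le\eta n/2$. By Markov's inequality, the event $E=\{N_j(n)\ge(1-\eta)n\}$ has $P_\lambda(E)\ge1/2$.

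The log-likelihood ratio of the first $n$ rounds is
$$\log\frac{dP_\lambda}{dP_\theta}=\sum_{t=1}^n\tfrac12\|\lambda-\theta\|_{i_t}^2+M_n,\qquad M_n=\sum_{t=1}^n\sum_{k\in S_{i_t}}p_{i_tk}(\lambda_k-\theta_k)(X_{t,k}-\lambda_k).\tag{6}$$
Under $P_\lambda$, the process $M$ is a martingale with $E_\lambda M_n^2\le2n\bar I$. By Chebyshev's inequality, $E'=E\cap\{M_n\le\sqrt{8n\bar I}\}$ has $P_\lambda(E')\ge1/4$.

Convexity gives $\frac12\|\lambda-\theta\|_j^2\le I_j(\theta)+\eta\bar I$. On $E'$, at most $\eta n$ rounds use another action, so (6) is at most $nI_j(\theta)+2\eta n\bar I+\sqrt{8n\bar I}$. Integrating $dP_\theta/dP_\lambda$ over $E'$ proves the theorem. ∎

### A.2 Proof of Corollary 2

Fix a small $\eta>0$ and take $n=\lceil x_T/((1-\eta)d_j)\rceil$. Eventually $n\le T$. Under either assumption on the algorithm, $R_n(\lambda)=o(n)$ for the fixed environment $\lambda$ of Theorem 1. That theorem gives
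$$\limsup-\frac1{x_T}\log P_\theta\big(d_jN_j(T)\ge x_T\big)\le\frac{I_j(\theta)+2\eta\bar I}{(1-\eta)d_j}.$$
Let $\eta\to0$. The argument for $T=\infty$ is identical. For (3), choose $j$ attaining $J(\theta)$ with $d_j=d^\circ(\theta)$. ∎

### A.3 Proof of Proposition 4

Let $D=1$ and $\gamma=1/200$. Give rows 1 and 3 all precisions equal to 1, and row 2 all precisions equal to $\gamma$. Take $\theta=(1,\frac12,0)$ and $\lambda=(0,1,\frac12)$. By (1),
$$I_2(\theta)=\gamma/16,\quad I_3(\theta)=1/4,\quad I_1(\lambda)=1/4,\quad I_3(\lambda)=1/16.$$
Hence $J(\lambda)=1/8$ and $d^\circ(\theta)=d^\circ(\lambda)=1/2$.

*(i)* Let $Q$ be the law of the interaction when the mean vector is $\mu=(0,0.74,0.76)$ for the first $\lfloor\gamma T\rfloor$ rounds and $\lambda$ afterwards. As in (6), the log-likelihood ratio of $Q$ against $P_\nu$, for $\nu\in\{\theta,\lambda\}$, is a sum of one-round divergences plus a martingale of variance $O(T)$. Consequently, along any sequence of horizons, an event has $P_\nu$-probability at least $e^{-aT-o(T)}$ if its $Q$-probability is bounded away from zero and the sum of divergences is at most $aT$ on it.

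Abbreviate $N_j(T)$ to $N_j$. Against $\lambda$, the sum is always at most $0.26^2\gamma T=0.0676\gamma T$. By hypothesis,
$$P_\lambda(N_1+N_3/2\ge0.6\gamma T)\le e^{-0.075\gamma T+o(T)}.$$
Hence $N_1+N_3/2<0.6\gamma T$ with $Q$-probability tending to one. Soundness under $\mu$ gives $N_3\ge\gamma T-o(T)$, also with $Q$-probability tending to one.

On these two events, $N_1\le0.1\gamma T+o(T)$ and $N_1+N_3\le1.2\gamma T$. For large $T$, the regret under $\theta$ is then
$$\frac T2+\frac{N_3-N_1}2\ge(0.5+0.45\gamma-o(1))T\ge0.502T.$$
The sum of divergences against $\theta$ is at most $\frac32(N_1+N_3)+\frac32\gamma T\le3.3\gamma T$. Since $3.3\gamma<1/50$, (i) follows.

*(ii)* Play action 1 for $\lceil\sqrt T\rceil$ rounds and commit to the action with the best average. If this is action 3, make one check after round $n=\lfloor T/2\rfloor$: if the average of $X_{t,1}-X_{t,3}$ so far exceeds $1/2$, switch to action 1 for good.

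In any fixed environment, with probability tending to one, the commitment is to an optimal action and no switch occurs. So the algorithm is sound. Under $\theta$, regret above $T/2$ requires committing to action 3 and not switching. The probability of this is at most $\Pr(\mathcal N(1,2/n)\le1/2)\le e^{-n/16}$. ∎

## B Proofs for Section 4.1

Write $z_t=\hat\theta_t-\theta$ and $a_{t,k}=p_{i_tk}/h_{t,k}$. For $Y\sim\mathcal N(m,v)$ and $cv<1$,
$$E\exp\frac{cY^2}2=(1-cv)^{-1/2}\exp\frac{cm^2}{2(1-cv)}.\tag{7}$$
Given the past and $i_t$, the update (4) makes the coordinates of $z_{t+1}$ independent, with
$$z_{t+1,k}\sim\mathcal N\big((1-a_{t,k})z_{t,k},\ a_{t,k}/h_{t,k}\big).\tag{8}$$
This includes unobserved coordinates, for which $a_{t,k}=0$. We also use Ville's inequality: a nonnegative supermartingale with initial mean $c$ ever exceeds $c/\delta$ with probability at most $\delta$.

### B.1 Proof of Theorem 5

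The following lemma is a decreasing-step version of the exponential-quadratic property of LMS in [12].

**Lemma 10.** *Initialize and update the estimates as in Algorithm 1, with actions chosen by any rule. Define*
$$V_T=\frac12\sum_kh_{T,k}z_{T+1,k}^2+\frac12\sum_{t=1}^T(1-\varepsilon_t)\|z_t\|_{i_t}^2.$$
*Then $E_\theta e^{V_T}\le e^{\Psi_T}$. For every $y>0$, with probability at least $1-e^{-y}$ we have $V_T\le y+\Psi_T$ for all $T$.*

*Proof.* Fix $t$ and $k$, and drop the index $k$. Since $h_t\ge2q$, we have $a_t\le1/2$, and so $(1-a_t)^{-1/2}\le e^{a_t}$. Apply (7) and (8) with $c=h_t$:
$$E_\theta\Big[\exp\frac{h_tz_{t+1}^2}2\ \Big|\ \text{past},i_t\Big]\le\exp\Big(a_t+\frac{h_t(1-a_t)z_t^2}2\Big).$$
Here $h_t(1-a_t)=h_{t-1}-(1-\varepsilon_t)p_{i_t}$. Multiplying over coordinates shows that $\exp(V_T-\sum_{t\le T}\sum_ka_{t,k})$ is a supermartingale.

Its initial exponent is $V_0\le\frac{D^2}4\sum_kq_k$. Moreover,
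$$\sum_{t\le T}a_{t,k}=\sum_{t\le T}\frac{h_{t,k}-h_{t-1,k}}{\varepsilon_th_{t,k}}\le\frac1{\varepsilon_T}\log\frac{h_{T,k}}{h_{0,k}}\le\frac{\log(1+T)}{\varepsilon_T}.$$
Taking expectations proves the first claim, and Ville's inequality proves the second. ∎

Theorem 5 follows from the lemma, (5) and (2). ∎

### B.2 Proof of Theorem 6

Let $p_{\min}=\min_{i,k}p_{ik}>0$, so that $h_{t,k}\ge\varepsilon_tp_{\min}t$. If a greedy choice in round $t+1$ is suboptimal, two coordinates of $z_{t+1}$ differ by at least $d_{\min}$. Hence
$$\sum_kz_{t+1,k}^2\ge d_{\min}^2/2.\tag{9}$$
On the event of Lemma 10, a suboptimal choice in round $t+1$ therefore requires
$$\varepsilon_tp_{\min}t\,d_{\min}^2/4-\Psi_t\le y.$$
The left side exceeds $\sqrt t$ for all large $t$. So, for large $y$, no suboptimal action is played after round $T_y=\lfloor y^2\rfloor+1$.

Fix $\eta\in(0,1)$ and choose $t_\eta$ with $\varepsilon_t\le\eta$ for $t>t_\eta$. By (5), with probability at least $1-e^{-y}$,
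$$(1-\eta)W_\infty=(1-\eta)W_{T_y}\le t_\eta\bar I+y+\Psi_{T_y}=y+o(y).$$
Since $\eta$ is arbitrary, $P_\theta(W_\infty\ge x)\le e^{-x+o(x)}$.

Now $W_\infty\ge J(\theta)\hat R_\infty$ and $W_\infty\ge I_j(\theta)N_j(\infty)$, with $J(\theta)>0$. This gives the upper bounds on both tails and shows that $E_\theta\hat R_\infty<\infty$. The algorithm is therefore sound. Corollary 2 gives the matching lower bounds, for it and for every other sound anytime algorithm. ∎

### B.3 Proof of Theorem 7

**Part (i).** Now $h_{t,k}=\sum_{s\le t}p_{i_sk}$. Thus $a_{t,k}\le\min\{1,\rho/t\}$, where $\rho=\max_{i,k}p_{ik}/p_{\min}$. Drop the index $k$ and let $t\ge2$. Apply (7) and (8) with $c=h_t/2$. Using $h_t(1-a_t)=h_{t-1}$ and $1-a_t\le(1-a_t/2)^2$, we get
$$E_\theta\Big[\exp\frac{h_tz_{t+1}^2}4\ \Big|\ \text{past},i_t\Big]\le\exp\Big(\frac{a_t}2+\frac{h_{t-1}z_t^2}4-\frac{(1-a_t)p_{i_t}z_t^2}8\Big).$$
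In the first round, $E_\theta\exp(h_1z_2^2/4)=\sqrt2$ for each coordinate. By Ville's inequality and (5), with probability at least $1-e^{-y}$, for all $T\ge1$,
$$\frac14\sum_kh_{T,k}z_{T+1,k}^2+\frac14\sum_{t=2}^T\Big(1-\frac\rho t\Big)_+I_{i_t}(\theta)\le y+K+\frac{K\rho}2\log T.$$
As in B.2, for large $y$ the first term excludes suboptimal plays after round $\lfloor y^2\rfloor+1$. The second term then gives $(1-\eta)W_\infty/4\le y+o(y)$ for each $\eta\in(0,1)$. The claim follows from (2).

**Part (ii).** We construct an instance and a deterministic schedule of actions, and bound from below the probability that greedy follows the schedule.

*The instance.* By scaling, take $D=1$. Fix an integer $L\ge2$ and put $M=L^2$. Let $m$ be a large integer. The actions are $1,\dots,mL$ and $*$. With $s_k=k/m$ and $\tau(s)=-1/\max\{s,1\}$, set
$$\theta_*=1,\qquad\theta_k=1+\tau(s_k),\qquad p_{kk}=M,\qquad p_{k*}=\max\{s_k,1\}\qquad(1\le k\le mL).$$
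All other precisions equal $m^{-2}$. Note that $p_{k*}=1/d_k$ and $d_k\ge1/L$. Keeping only the terms for $k$ and $*$ in (1) gives $I_k(\theta)\ge d_k^2/(2(d_k+1/M))$. Hence
$$J(\theta)\ge\frac1{2(1+1/L)}.\tag{10}$$

*The schedule.* For $n$ a multiple of $m$, let $j_t=k$ when $ns_{k-1}<t\le ns_k$. These $Ln$ rounds have regret
$$n\Big(1+\sum_{k=m+1}^{mL}\frac1k\Big)\ge n\log L.$$
Consider a learner that follows the schedule regardless of the data. Its estimates are $\hat\theta_{t+1,k}=\theta_k+U_{t,k}/h_{t,k}$, where $U_{0,k}=0$ and the increments $U_{t,k}-U_{t-1,k}$ are independent $\mathcal N(0,p_{j_tk})$. Let $F_n$ be the event that $j_{t+1}$ uniquely maximizes $\hat\theta_{t+1}$ for all $1\le t<Ln$. Greedy follows the schedule with probability at least $\Pr(F_n)$.

Define the targets $f_*(s)=1+\tau(s)$ and $f_k(s)=1+\tau(\min\{s,s_k\})$. Since $\tau$ is non-decreasing, $f_k\le f_*$. Also, $f_{j_{t+1}}(t/n)=f_*(t/n)$. For every action $k$, including $*$, put $u_{0,k}=v_{0,k}=0$, and for $1\le t<Ln$ put
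$$u_{t,k}=h_{t,k}\big(f_k(t/n)-\theta_k\big),\qquad v_{t,k}=\begin{cases}+1&k=j_{t+1},\\-1&\text{otherwise.}\end{cases}$$
Let $b>0$, and suppose that every entry of $U-u-bv$ lies in $(-b,b)$. Then the estimate of the scheduled action is above its target, and all other estimates are below theirs. So $F_n$ holds.

*The probability.* For an array $w$, let $|w|^2=\sum_{t,k}(w_{t,k}-w_{t-1,k})^2/p_{j_tk}$, with associated inner product $\langle\cdot,\cdot\rangle$. If $A=-A$, the Gaussian density gives
$$\Pr(U\in w+A)=e^{-|w|^2/2}\,E\big[\mathbb 1\{U\in A\}\cosh\langle U,w\rangle\big]\ge e^{-|w|^2/2}\Pr(U\in A).$$
Take $w=u+bv$ with $b=\zeta\sqrt n$ and $\zeta>0$, and let $A$ be the set of arrays with entries in $(-b,b)$. We can write $U_{t,k}=B_k(h_{t,k})$ for independent Brownian motions $B_k$, and $h_{t,k}\le L^3n$. Thus
$$\Pr(U\in A)\ge\Pr\Big(\sup_{r\le L^3}|B_1(r)|<\zeta\Big)^K,$$
which is positive and independent of $n$. Each coordinate of $v$ changes sign at most twice, so $|v|^2\le9Km^2$. Letting $n\to\infty$ and then $\zeta\to0$ yields
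$$\limsup_n-\frac1n\log\Pr(F_n)\le\limsup_n\frac{|u|^2}{2n}.\tag{11}$$

*The cost of the targets.* Let $\pi_k(s)=p_{jk}$ for $s\in(s_{j-1},s_j]$. Put $\nu_k(s)=\int_0^s\pi_k$ and $\phi_k=\nu_k\cdot(f_k-\theta_k)$. Then $u_{t,k}=n\phi_k(t/n)$, and the Cauchy–Schwarz inequality gives
$$\frac{|u|^2}n\le\sum_k\int_0^L\frac{\phi_k'(s)^2}{\pi_k(s)}\,ds.$$
For $k\ne*$ there are three ranges.

- For $s<s_{k-1}$, we have $\pi_k=m^{-2}$ and $|\phi_k'|\le2m^{-2}$. Summed over $k$, these ranges contribute at most $4L^2/m$.
- For $s_{k-1}<s<s_k$, we have $\pi_k=M$ and $|\phi_k'|\le(2M+L)/m$. Summed over $k$, these contribute at most $L(2M+L)^2/(Mm^2)$.
- For $s>s_k$, we have $\phi_k=0$.

Their total vanishes as $m\to\infty$. For the best action, $\pi_*(s)\to\max\{s,1\}$ uniformly. Hence $\phi_*'=\pi_*\tau+\nu_*\tau'$ converges uniformly to $-1$ on $(0,1)$ and to $-(1-s^{-2})/2$ on $(1,L)$. Its integral therefore has a limit of at most $1+\frac14\log L$.

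Fix $m$ large enough that $|u|^2/(2n)\le1+\frac18\log L$ for all $n$. Given $x$, let $n$ be the least multiple of $m$ with $n\log L\ge x$. Then (11) and (10) give
$$\limsup_{x\to\infty}-\frac1x\log P_\theta(\hat R_\infty\ge x)\le\frac18+\frac1{\log L}\le\Big(\frac14+\frac2{\log L}\Big)\Big(1+\frac1L\Big)J(\theta).$$
Taking $L$ large proves (ii).

**Part (iii).** Again take $D=1$, and let $\theta=(1,0)$. Give both entries of row 1 the variance $\sigma^2/2$, with $\sigma\ge8$, and both entries of row 2 the variance $1/2$. Then $J(\theta)=1/2$.

Plain greedy follows the sign of $Z_t=\sum_{s\le t}(X_{s,1}-X_{s,2})$. The next increment is $\mathcal N(1,\sigma^2)$ if $Z_t>0$ and $\mathcal N(1,1)$ if $Z_t<0$. Starting anywhere in $(0,2]$, consider the following cycle.

- The next step lands below $-\sigma$. This has probability at least $\Pr(\mathcal N(0,1)<-2)>0.02$.
- The walk then stays negative for $\lfloor\sigma/2\rfloor$ further steps. Given the first step, this has probability at least $1-2/\sigma\ge3/4$ by Kolmogorov's inequality.
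- Its first return to $(0,\infty)$ lands in $(0,2]$. The return occurs almost surely. Given a crossing from $z<0$, the new position is $\mathcal N(z+1,1)$ conditioned to be positive, a law that is stochastically increasing in $z$. Comparison with $z=0$ shows that, given the first step, this event also has probability at least $3/4$.

The cycle thus has probability at least $0.01>e^{-5}$, and it contains at least $\sigma/2$ plays of action 2. Since $Z_1\in(0,2]$ with some probability $c>0$, the strong Markov property gives $P_\theta(\hat R_\infty\ge r\sigma/2)\ge ce^{-5r}$ for all integers $r\ge1$. The exponent is at most $10/\sigma$, which is arbitrarily small. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 8

We first analyze the fallback on its own.

**Lemma 11.** *When $\mathcal F$ runs alone for $s$ rounds, $R_s^{\mathcal F}(\theta)\le C(1+\log s)^2$ for a constant $C$. Moreover, $\log E_\theta\exp((1-\eta)W_s^{\mathcal F})=O(\log^2s)$ for each $\eta\in(0,1)$.*

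*Proof.* At most $K(1+\log^2s)$ of the first $s$ rounds are forced, and (5) holds in all other rounds. With $t_\eta$ as in B.2,
$$(1-\eta)W_s^{\mathcal F}\le V_s+\bar I\big(t_\eta+K(1+\log^2s)\big).$$
Lemma 10 and $\Psi_s=O(\log s\log\log s)$ give the second claim.

For large $s$, every action has at least $\log^2(s/2)$ plays by round $s$. Otherwise all rounds in $(s/2,s]$ would be forced, contradicting the count above. Hence $h_{s,k}\ge\varepsilon_sq_k\log^2(s/2)$. By (9), Lemma 10 and Markov's inequality, the probability of a suboptimal greedy choice in round $s+1$ is at most
$$\exp\Big(\Psi_s-\tfrac14\varepsilon_s\,d_{\min}^2\log^2(s/2)\min_kq_k\Big).$$
This is summable in $s$, which proves the first claim. ∎

Now generate the observations in advance. Give $\mathcal A$ an independent i.i.d. sequence of observation vectors for each action, and give $\mathcal F$ separate sequences. The infinite runs of $\mathcal A$ and $\mathcal F$ are then independent. Algorithm 2 interleaves initial segments of these runs, and the interleaving is determined by the run of $\mathcal A$.

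Let $\bar X_{j,n}$ be the average of the first $n$ vectors in the sequence that $\mathcal A$ uses for action $j$. Say that $j$ *passes at $n$* if $2I_j(\bar X_{j,n})\le n^{-1/2}$. The variable $\chi_{j,n}=n\|\bar X_{j,n}-\theta\|_j^2$ is chi-squared with at most $K$ degrees of freedom. The function $\sqrt{2I_j}$ is the distance to $C_j$ in the seminorm $\|\cdot\|_j$, so it is 1-Lipschitz in that seminorm.

**Part (i).** Suppose $I_j(\theta)>0$. Passing at $n$ requires $\sqrt{\chi_{j,n}}\ge\sqrt{2nI_j(\theta)}-n^{1/4}$, which has probability at most $e^{-nI_j(\theta)+o(n)}$. Let $\ell_j$ be the last $n$ at which $j$ passes, or $0$ if there is none. Then $\ell_j$ is almost surely finite, and
$$E_\theta e^{(1-\eta)I_j(\theta)\ell_j}\le1+\sum_{n\ge1}e^{-\eta nI_j(\theta)+o(n)}<\infty.$$
In $T$ rounds, Algorithm 2 lets $\mathcal A$ play $j$ at most $(1+\log T)^4+\ell_j+1$ times. Therefore
$$W_T\le K\bar I\big((1+\log T)^4+1\big)+\sum_{j:\,I_j(\theta)>0}I_j(\theta)\ell_j+W_T^{\mathcal F}.$$
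The variables $\ell_j$ and $W_T^{\mathcal F}$ depend on disjoint sequences, so they are independent. Lemma 11 gives (i).

**Parts (ii) and (iii).** The rounds played by $\mathcal A$ contribute at most $R_T^{\mathcal A}(\theta)$. To bound the contribution of $\mathcal F$, divide time into the blocks
$$\mathcal T_r=\{t:2^r\le1+\log t<2^{r+1}\},\qquad r\ge0,$$
and let $T_r=\min\{T,\max\mathcal T_r\}$. Let $G_r$ be the event that $\mathcal F$ plays in some round $t\le T$ of $\mathcal T_r$.

On $G_r$, some action $j$ fails to pass after $n\ge16^r$ plays by $\mathcal A$. If $j$ is suboptimal, the run of $\mathcal A$ has regret at least $16^rd_{\min}$ in its first $T_r$ rounds. If $j$ is optimal, then $I_j(\theta)=0$, so $\chi_{j,n}>\sqrt n$. Markov's inequality and $Ee^{\chi_{j,n}/4}\le2^{K/2}$ give
$$P_\theta(G_r)\le\frac{R^{\mathcal A}_{T_r}(\theta)}{16^rd_{\min}}+K2^{K/2}\sum_{n\ge16^r}e^{-\sqrt n/4}.$$

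Condition on the run of $\mathcal A$. If the last round up to $T$ played by $\mathcal F$ lies in $\mathcal T_r$, then independence and Lemma 11 bound the conditional expected regret of $\mathcal F$ by $C4^{r+1}$. Hence, for a constant $C'$,
$$R_T(\theta)-R_T^{\mathcal A}(\theta)\le\sum_{r\ge0}C4^{r+1}P_\theta(G_r)\le C'+C'\sum_{r\ge0}4^{-r}R_{T_r}^{\mathcal A}(\theta).$$
If $R_t^{\mathcal A}(\theta)=O(\log t)$, then $R_{T_r}^{\mathcal A}(\theta)=O(2^r)$ and the sum is bounded. This proves (iii).

For (ii), choose $r_0$ with $C'\sum_{r\ge r_0}4^{-r}\le\eta$. The terms with $r<r_0$ are bounded independently of $T$, and the remaining terms total at most $\eta R_T^{\mathcal A}(\theta)$. ∎

### C.2 Proof of Corollary 9

By Theorem 8(ii), Algorithm 2 is sound, so (3) applies. In the other direction, (2), Theorem 8(i) and Markov's inequality give, for every $\eta\in(0,1)$,
$$P_\theta(\hat R_T\ge x_T)\le\exp\big(-(1-\eta)J(\theta)x_T+O(\log^4T)\big).$$
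Take logarithms, divide by $x_T$, and let $T\to\infty$ and then $\eta\to0$. ∎
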